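\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\ad}{ad}
\newcommand{\poly}{\mathrm{poly}}

\title{A Subquadratic Cutting Plane Method\\ for Hadamard Manifolds of Bounded Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Centerpoints allow a convex function on an $n$-dimensional Hadamard manifold to be minimized with a number of subgradient calls quadratic in $n$, and the centerpoint constant behind this bound is sharp. We show that the exponent can nevertheless be lowered to $3/2$. On every symmetric Hadamard manifold with curvature in $[-1,0]$, including $SL_k/SO_k$, a Lipschitz convex function on a ball of radius $R\ge1$ can be minimized to relative accuracy $\epsilon$ with $O(R\,n^{3/2}\log n\,\log^{O(1)}(2/\epsilon))$ calls for values and subgradients. On Hadamard manifolds of bounded geometry the same holds with the last factor replaced by $\epsilon^{-\alpha}$, for any $\alpha>0$ and with a constant depending on $\alpha$ and the geometry bounds. The method is deterministic. Its cuts are linearized and may discard the minimizer, but Helly's theorem shows that some other useful point survives.
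\end{abstract}

\section{Overview}
\subsection{Introduction}

How much information about a convex function is needed to minimize it? In $\mathbb{R}^n$, at high accuracy, the answer is $\Theta(n\log\epsilon^{-1})$ subgradients \cite{NY}. The upper bound comes from Gr\"unbaum's theorem that every cut through the centroid of a convex body removes a constant fraction of its volume \cite{G}. Vaidya later obtained the same number of cuts efficiently \cite{V}. We will use these results in the following form.

\begin{theorem}[\cite{G}, \cite{V}]\label{thm:classic}
Let $P\subset[-b,b]^m$ be a polytope and let $0<\rho<b$. There is a deterministic rule which proposes points $p_1,p_2,\ldots\in P$, receiving an arbitrary nonzero linear functional $g_j$ after proposing $p_j$, with the following property. It stops after at most $N_0=O(m\log(2mb/\rho))$ proposals, and at that time
\[
\{p\in P \mid g_j(p)\le g_j(p_j)\text{ for all }j\}
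\]
contains no ball of radius $\rho$. The number of arithmetic operations is polynomial in $m$, $\log(b/\rho)$ and the number of inequalities defining $P$.
\end{theorem}

Rusciano brought cutting planes to Hadamard manifolds \cite{R}. He proved that there is always a point at which every cut removes a $\frac1{n+1}$-fraction of the volume, and deduced an oracle bound that is quadratic in $n$ and logarithmic in $\epsilon^{-1}$. He also showed that $\frac{1}{n+1}$ cannot be improved, even for convex bodies. This leaves open whether the second factor of $n$ belongs to the problem or to the method.

\vspace*{.3cm}
Criscitiello and Boumal conjectured that a linear dependence on $n$ is right for hyperbolic space \cite{CB}. There the Klein model makes all halfspaces Euclidean at once, so Euclidean cutting plane methods apply \cite{CMB}. By Beltrami's theorem such a model exists only in constant curvature. In particular there is none for $SL_k/SO_k$, the space singled out in \cite{R} for its applications. A recent preprint gives an ellipsoid-type method with polynomially many calls and polynomial work on locally symmetric manifolds \cite{ES}. Our concern is the degree of the polynomial. The subgradient method avoids any dependence on $n$, but it uses on the order of $\epsilon^{-2}$ calls \cite{ZS}. For $SL_k/SO_k$ we know of no earlier bound that is subquadratic in the dimension and polylogarithmic in $\epsilon^{-1}$.

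\vspace*{.3cm}
We prove such a bound. Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$ with sectional curvature in $[-1,0]$, the set $S\subset M$ is a closed ball of radius $R\ge1$, and $f:S\to\mathbb{R}$ is (geodesically) convex and $L$-Lipschitz. An oracle call at $x\in S$ returns $f(x)$ and a subgradient. For $0<\epsilon\le\frac12$, an $\epsilon$-minimizer is a point $x\in S$ with $f(x)-\min_S f\le\epsilon LR$.

\begin{theorem}\label{thm:symmetric}
There is an absolute constant $C$ such that, if $M$ is a symmetric space, a deterministic algorithm finds an $\epsilon$-minimizer using at most
\[
C\,R\,n^{3/2}\log n\,\log^{C}(2/\epsilon)
\]
oracle calls.
\end{theorem}

For $SL_k/SO_k$ this lowers the dependence on the matrix size from $k^4$ to $k^3\log k$. Symmetry can be dropped, at some cost in the dependence on $\epsilon$.

\begin{theorem}\label{thm:bounded}
Suppose $M$ has bounded geometry with constants $(C_i)$, as in Definition \ref{def:bounded}, and let $\alpha>0$. Then a deterministic algorithm finds an $\epsilon$-minimizer using at most
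\[
C\,R\,n^{3/2}\log n\;\epsilon^{-\alpha}
\]
oracle calls, where $C$ depends only on $\alpha$ and $(C_i)$.
\end{theorem}

In both theorems the work per call is polynomial in $n$ and $\log\epsilon^{-1}$. Here work means real arithmetic operations and evaluations of the metric, the exponential map, its inverse and their differentials. If $R$ and the geometry bounds are fixed and $\epsilon$ is any inverse power of $n$, both theorems give $n^{3/2+o(1)}$ calls.

\subsection{Definitions and Notation}\label{sec:defs}

Convexity of subsets of a manifold, and of functions on them, is meant along geodesics. As in \cite{R}, a halfspace based at $x$ is the image under $\exp_x$ of a halfspace of $T_xM$. Derivatives are always measured by their norms as multilinear maps, so that no dimension is hidden in the constants.

\begin{definition}\label{def:bounded}
The manifold $M$ has \textbf{bounded geometry} with constants $(C_i)_{i\ge0}$ if, in normal coordinates at any point, the $i$-th derivative of the Christoffel form has norm at most $C_i$ on the unit ball.
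\end{definition}

This is the coordinate version of bounding the curvature tensor and its covariant derivatives \cite{E}.

\vspace*{.3cm}
We will study epigraphs, so we work in $M\times\mathbb{R}$, which has dimension $m=n+1$ and inherits our assumptions on $M$. Fix a point $o$ in it and identify $M\times\mathbb{R}$ with $V=T_o(M\times\mathbb{R})\cong\mathbb{R}^m$ through $\exp_o$. We write $|\cdot|$ for the Euclidean norm of $V$, $D(r)$ for its closed ball of radius $r$, and $h$ for the last coordinate, the height above $o$. In these coordinates $\Exp(u,\cdot)$ denotes the exponential map at $u$ and $\Log(u,\cdot)$ its inverse. The geodesic from $u$ to $w$ is
\[
\gamma_t(u,w)=\Exp(u,t\Log(u,w)).
\]

\begin{definition}\label{def:chart}
The \textbf{straightening map} at $u\in V$ is the diffeomorphism of $V$ given by
\[
\Lambda(u,w)=u+[D_2\Log(u,0)]^{-1}\Log(u,w),
\]
where $D_i$ is the derivative in the $i$-th argument. The map $Z$ is defined by
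\[
\Lambda(u,\,u+Z(u,\xi))=u+\xi .
\]
\end{definition}

Thus $\Lambda(u,\cdot)$ turns the halfspaces based at $u$ into Euclidean halfspaces based at $u$. Since $\Log(u,tu)=(t-1)u$, and since the last factor is flat, we have
\begin{equation}\label{eq:normal}
\begin{gathered}
\Lambda(u,0)=0,\qquad D_2\Lambda(u,0)=I,\qquad Z(u,0)=0,\\
\Lambda(0,w)=w,\qquad h(\Lambda(u,w))=h(w).
\end{gathered}
\end{equation}

To linearize a cut is to replace $\Lambda(u,w)$ by $w$. The sets we cut can be very thin, so the resulting error has to be measured in a norm adapted to the set.

\begin{definition}\label{def:body}
Let $K\subset V$ be compact and geodesically convex with $0\in K$, and let $B$ be the Euclidean convex hull of $K\cup-K$. For $0<r\le1$ and $0<\omega\le\frac14$, we call $K$ an $(r,\omega)$-\textbf{body} if
\[
D(\omega r)\subset B\subset D(r).
\]
We then write $\|\cdot\|$ for the norm with unit ball $B$. For $\kappa\ge1$, the body is $\kappa$-\textbf{regular} if
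\begin{align}
\|\Lambda(u,w)-w\|&\le\kappa\|w\|^2, & \|D_1\Lambda(u,w)\|&\le\kappa\|w\|^2,\label{eq:regL}\\
\|D_2Z(u,w)\|&\le\kappa, & \|D_1Z(u,w)\|&\le\kappa\|w\|\label{eq:regZ}
\end{align}
whenever $\|w\|\le1/\kappa$ and $u$ is within $\|\cdot\|$-distance $1/\kappa$ of $K$.
\end{definition}

We will use three simple observations. The set $K$ is star-shaped about $0$. A multilinear map can be bounded in $\|\cdot\|$ by testing it on vectors of $K$. Finally, by \eqref{eq:normal} and Taylor's formula, regularity follows from bounds in $\|\cdot\|$ on the first three derivatives of $\Lambda$ and $Z$.

\subsection{Overview and Conclusion}

The proof is divided as follows.
\begin{itemize}
\item Section \ref{sec:regular} shows that a convex body of small enough radius is regular.
\item Section \ref{sec:calls} gives the Helly argument and the algorithm, and proves Theorems \ref{thm:symmetric} and \ref{thm:bounded}.
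\item Appendix \ref{app:symmetric} collects the facts we need about symmetric spaces.
\end{itemize}

Our results do not replace the bound of \cite{R} in every regime. That bound needs no lower curvature bound and has a single power of $\log\epsilon^{-1}$. Theorem \ref{thm:symmetric} improves on it when $\log\epsilon^{-1}$ is at most a small power of $n$. We also do not determine the optimal exponent of $n$. Euclidean space shows that it is at least $1$, and whether $SL_k/SO_k$ requires more than $1$ remains open.

\section{Regularity of Convex Bodies}\label{sec:regular}

Geodesics between points of $K$ stay in $K$. This limits how far curvature can push them in the directions where $K$ is thin. To make this quantitative, we form families of geodesics in $K$ that depend almost polynomially on a few parameters. A bounded polynomial has bounded derivatives, and these derivatives contain the curvature terms we want to control. We begin with bounded geometry, where the polynomials have bounded degree.

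\begin{proposition}\label{prop:bounded}
Suppose $M$ has bounded geometry, and let $q\ge3$ be an integer. There are $r_0\in(0,1]$ and $\kappa$, depending only on $q$ and $(C_i)$, such that every $(r,\omega)$-body with $r\le r_0\,\omega^{1/q}$ is $\kappa$-regular.
\end{proposition}

\begin{proof}
In this proof, ``bounded'' means bounded in terms of $q$ and $(C_i)$. Apply Gronwall's inequality to the geodesic equation and its variations, and then the inverse function theorem. This gives a ball about the origin, with radius depending only on $(C_i)$, on which $\Exp$, $\Log$, $\Lambda$ and $Z$ have bounded Euclidean derivatives up to any bounded order. We choose $r_0$ so that all the arguments below lie in this ball.

A $j$-linear map of Euclidean norm $1$ has norm at most $r^{j-1}/\omega$ with respect to $\|\cdot\|$. Since $r^q\le\omega$, the derivatives of $\Lambda$ and $Z$ of order $q+1$ are bounded in $\|\cdot\|$ throughout the ball. By Taylor's formula on $2B\times B$, it remains to bound their derivatives of order at most $q$ at the origin. Differentiate the identities
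\[
D_2\Log(u,0)\,(\Lambda(u,w)-u)=\Log(u,w),\qquad \Lambda(u,u+Z(u,\xi))=u+\xi .
\]
As $D_2\Log(0,0)=D_2\Lambda(0,0)=I$, each derivative we need is a universal finite sum of compositions of derivatives of $\Log$ at the origin, of order at most $q$. So it suffices to show that $D^j\Log(0,0)$ is bounded in $\|\cdot\|$ for $j\le q$. We use induction on $j$.

Take $a_1,\dots,a_j\in K$ and $0\le l\le j$. For $s\in[0,1]^j$, let $P(s)$ be the point obtained from $0$ by applying the maps $\gamma_{s_i}(\cdot,a_i)$ for $i=1,\dots,l$ in turn. Define $Q(s)$ in the same way using $i=l+1,\dots,j$, and put
\[
\Phi(t,s)=\gamma_t(P(s),Q(s)),\qquad t\in[0,1].
\]
By convexity, $P$, $Q$ and $\Phi$ take values in $K$.

Expand $\Phi$ to degree $q$ in $a_1,\dots,a_j$. The Taylor polynomial is obtained by composing those of $\Exp$ and $\Log$ with multiplications by $t$ and the $s_i$. It is therefore a polynomial of bounded degree in $(t,s)$. The remainder and its $(t,s)$-derivatives of order at most $j+1$ have Euclidean norm $O(r^{q+1})$, so they are bounded in $\|\cdot\|$. Hence the polynomial is bounded in $\|\cdot\|$ on the unit cube. Its coefficients are fixed linear combinations of its values on a grid, so they are bounded too. We conclude that the partial derivatives of $\Phi$ at $0$ of order at most $j+1$ are bounded in $\|\cdot\|$. The same argument applies to $P$ and $Q$.

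Now $\partial_t\Phi(0,s)=\Log(P(s),Q(s))$. The chain rule writes $\partial_{s_1}\cdots\partial_{s_j}\partial_t\Phi(0,0)$ as
\[
D^j\Log(0,0)\big[(a_1,0),\dots,(a_l,0),(0,a_{l+1}),\dots,(0,a_j)\big]
\]
plus terms in which a derivative of $\Log$ of lower order is applied to derivatives of $(P,Q)$. Those terms are bounded by induction. The displayed vector is therefore bounded, and this completes the induction.
\end{proof}

To keep the radius $r$ constant, the degree of the polynomials must be allowed to grow like $\log\omega^{-1}$. The induction above would then lose far too much, mainly in inverting $D_2\Log(u,0)$. On a symmetric space we can avoid the loss. Convexity bounds the Hessian of the squared distance, M\"obius inversion turns this into a bound on resolvents of the curvature operator, and the resolvents control $\Lambda$. We use the notation $\oplus$, $A_u$, $H_u$ and $L_u$ of Appendix \ref{app:symmetric}.

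\begin{proposition}\label{prop:symmetric}
There are absolute constants $r_0\in(0,1]$ and $C$ such that, if $M$ is symmetric, every $(r,\omega)$-body with $r\le r_0$ is $\kappa$-regular with $\kappa=C\log^C(1/\omega)$.
\end{proposition}

\begin{proof}
We write $\poly$ for a quantity of the form $C\log^C(1/\omega)$, where the absolute constant $C$ may change between occurrences.

\vspace*{.3cm}
\emph{Step 1: the Hessian and the curvature.} For $u,u',w\in K$ put
\[
\Phi(s,t,y,z)=\gamma_t\big(sw,\ \gamma_{1/2}(yu,zu')\big).
\]
This maps $[0,1]^4$ into $K$. If $r_0$ is small, then by \eqref{eq:geodesic} and the remark after Lemma \ref{lem:magnus}, it extends holomorphically to the polydisc of radius $4$, where $|\Phi|=O(r)$.

Let $\phi$ be a real linear functional with $|\phi|\le1$ on $B$. Then $|\phi\circ\Phi|$ is at most $1$ on the cube and $O(1/\omega)$ on the polydisc. Truncating its Taylor series at degree $d=O(\log(1/\omega))$ in each variable leaves an error of at most $1$ on the polydisc of radius $2$. By Cauchy's estimate, the derivatives of the error of order at most $4$ are $O(1)$ on the cube. Markov's inequality \cite{BE} states that differentiating a polynomial of degree $d$ multiplies its maximum modulus on $[0,1]$ by at most $2d^2$. Hence all partial derivatives of $\Phi$ of order at most $4$ have $\|\cdot\|$-norm at most $\poly$ on the cube.

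By \eqref{eq:jacobi},
\[
\partial_s\partial_t\Phi(0,0,y,z)=-H_{\gamma_{1/2}(yu,zu')}\,w .
\]
Take $u'=u$ and $z=y$. The function $y\mapsto H_{yu}$ is even, equals $I$ at $0$, and has second derivative at most $\poly$ on $[0,1]$. Therefore
\begin{equation}\label{eq:hessian}
\|H_{yu}-I\|\le\poly\cdot y^2\qquad(u\in K,\ 0\le y\le1).
\end{equation}

Next, $H_v=I+\frac13A_v^2+O(|v|^4)$, and $\gamma_{1/2}(yu,zu')=\frac12(yu+zu')$ to first order. Applying $\partial_y\partial_z$ at $0$ shows that
\[
\Sigma(u,u';w)=[u,[u',w]]+[u',[u,w]]
\]
has norm at most $\poly$. The Jacobi identity gives $3[u,[u',w]]=\Sigma(u,u';w)-\Sigma(u,w;u')$. So
\begin{equation}\label{eq:triple}
\|[a,[b,c]]\|\le\poly\cdot\|a\|\,\|b\|\,\|c\|\qquad(a,b,c\in V).
\end{equation}

\vspace*{.3cm}
\emph{Step 2: resolvents.} For $j\ge1$ let $Q_j(u)=A_u^2(A_u^2+\pi^2j^2)^{-1}$. The partial fraction expansion of $x\coth x$ reads $H_u-I=2\sum_{j\ge1}Q_j(u)$, and clearly $Q_j(u/i)=Q_{ij}(u)$. With $\mu$ the M\"obius function, it follows that
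\[
Q_j(u)=\frac12\sum_{i\ge1}\mu(i)\,\big(H_{u/(ij)}-I\big).
\]
The double series involved converges absolutely on each eigenspace of $A_u^2$. By \eqref{eq:hessian}, for $u\in K$,
\begin{equation}\label{eq:resolvent}
\|Q_j(u)\|\le\poly/j^2 .
\end{equation}

The operator $I-Q_j(u)$ is the inverse of $I+A_u^2/(\pi j)^2$, so these inverses have norm at most $\poly$. Also $A_{-u}^2=A_u^2$, and by \eqref{eq:triple} the map $u\mapsto A_u^2$ is $\poly$-Lipschitz on the complex ball $\|u\|\le2$. A Neumann series now bounds the inverses by $\poly$, uniformly in $j$, on the set $U$ of complex $u$ within distance $1/\poly$ of $K\cup-K$. Multiplying by $A_u^2/(\pi j)^2$ extends \eqref{eq:resolvent} to $U$.

For $u\in U$ and $s\in[-1,1]$, define
\[
J_u'(s)=I+2\sum_{j\ge1}(-1)^j\cos(\pi js)\,Q_j(u),\qquad J_u(s)=\int_0^sJ_u'(t)\,dt .
\]
These operators are holomorphic in $u$ and have norm at most $\poly$. For real $u$, the first is the Fourier series of $A_u\cosh(sA_u)/\sinh A_u$. Thus $J_u(s)=\sinh(sA_u)/\sinh A_u$, and $J_u'(0)$ is a holomorphic extension of $L_u$.

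\vspace*{.3cm}
\emph{Step 3: the straightening map.} By \eqref{eq:lambda}, the inverse of $\Lambda(u,\cdot)$ is
\[
\Theta(u,\zeta)=u\oplus(L_u\zeta-u).
\]
For real $u$ and $\zeta$, consider the curve of isometries
\[
Y(s)=e^{su}\,e^{(s+1)(L_u\zeta-u)}\,e^{u},\qquad -1\le s\le1 .
\]
It runs from the identity to $e^{2\Theta(u,\zeta)}$. It satisfies $Y'=\eta Y$, where
\[
\eta(s)=e^{sA_u}L_u\zeta=J_u'(s)\zeta+[u,J_u(s)\zeta].
\]
The last expression makes sense for all $u\in U$ and complex $\zeta$. Its integral over $[-1,1]$ is $2\zeta$, because $J_u$ is odd and $J_u(1)=I$.

Apply Lemma \ref{lem:magnus} to the norm $\|\cdot\|$, using \eqref{eq:triple} and Step 2. It extends $\Theta$ holomorphically to $u\in U$ and $\|\zeta\|<1/\poly$, with
\[
\|\Theta(u,\zeta)-\zeta\|\le\poly\cdot\|\zeta\|^2 .
\]
By Cauchy's estimate, $\zeta\mapsto\Theta(u,\zeta)-\zeta$ is $\frac12$-Lipschitz on a smaller ball of radius $1/\poly$. For $w$ in half of that ball, the equation $\Theta(u,\zeta)=w$ can be solved by iteration. The solution is holomorphic in $(u,w)$ and has norm at most $2\|w\|$. For real arguments it is real, so it equals $\Lambda(u,w)$.

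Finally, \eqref{eq:lambda} gives
\[
Z(u,\xi)=(u\oplus L_u\xi)-u=L_u\,\Lambda(-u,L_u\xi).
\]
So $\Lambda$ and $Z$ are both holomorphic and bounded by $\poly$ on the product of $U$ with a ball of radius $1/\poly$. After halving the radii, Cauchy's estimate bounds their first three derivatives by $\poly$.
\end{proof}

\section{Upper Bound on Oracle Calls}\label{sec:calls}

Linearized cuts need not be valid for any particular point of $K$. Nor can we simply weaken them, since $K$ may resemble a simplex, where a small shift of every facet makes a large difference. The next lemma describes errors that can be tolerated. They may be unrelated and of size about $1/m$, or they may be much larger and lie along a short path.

\vspace*{.3cm}
Given $r$, $\omega$ and a number $\Delta$ with $16\,\omega r\le\Delta\le r/4$, we put
\[
\theta=\frac1{30},\qquad \rho=\frac{\theta\,\omega r}{2(m+1)},\qquad P=\{p\in[-2r,2r]^m \mid h(p)\le-\Delta/4\}.
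\]

\begin{lemma}\label{lem:helly}
Let $K$ be an $(r,\omega)$-body with $\max_Kh\le\Delta$ and $\min_Kh\le-\Delta$. Consider finitely many linear inequalities $g_j(p)\le b_j$, divided into two lists. Suppose that for each $w\in K$ there are vectors $e_j$ with
\[
g_j(w+e_j)\le b_j+\rho\,|g_j|,
\]
such that
\begin{itemize}
\item[(i)] $\|e_j\|\le\theta/(m+1)$ for each $j$ in the first list;
\item[(ii)] the polygonal path from $0$ through the $e_j$ of the second list has $\|\cdot\|$-length at most $\theta$.
\end{itemize}
Then $\{p\in P\mid g_j(p)\le b_j\text{ for all }j\}$ contains a Euclidean ball of radius $\rho$.
\end{lemma}

\begin{proof}
Put $\ell_j(p)=b_j-\rho|g_j|-g_j(p)$. Add to this family the $2m$ functions $r\pm p_i$, which are nonnegative on $K$, and denote their linear parts by $-g_j$ as well. It suffices to find a point where every $\ell_j\ge0$ and $h\le-\Delta/2$, since this point is the center of a suitable ball.

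Suppose there is none. By Helly's theorem, at most $m+1$ of these inequalities are already inconsistent. Farkas' lemma then gives weights $\lambda_j\ge0$, at most $m+1$ of them nonzero, and $\lambda\ge0$, such that
\[
\ell(p):=\sum_j\lambda_j\ell_j(p)=\lambda\,\big(h(p)+\Delta/2\big)-1\qquad\text{for all }p\in V.
\]
Define
\[
W=\max_{w\in K}\sum_j\lambda_j|g_j(w)| .
\]
The sum is a seminorm in $w$, so $\sum_j\lambda_j|g_j(v)|\le W\|v\|$ for all $v\in V$. In particular $\lambda_j|g_j|\le W/(\omega r)$.

Fix $w\in K$. For $j$ in either list, the negative part of $\ell_j(w)$ is at most $|g_j(e_j)|+2\rho|g_j|$. We sum these bounds with the weights $\lambda_j$. The terms $|g_j(e_j)|$ of the first list contribute at most $\theta W$, since at most $m+1$ weights are nonzero. If $v_1,v_2,\dots$ are the edges of the path in (ii), those of the second list contribute at most
\[
\sum_j\lambda_j\sum_i|g_j(v_i)|\le W\sum_i\|v_i\|\le\theta W .
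\]
The terms $2\rho|g_j|$ contribute at most $2\rho(m+1)W/(\omega r)=\theta W$. Therefore
\begin{equation}\label{eq:aggregate}
\ell(w)\ge-3\theta W,\qquad \sum_j\lambda_j|\ell_j(w)|\le\ell(w)+6\theta W\le\tfrac32\lambda\Delta+6\theta W .
\end{equation}

Since $g_j(w)=\ell_j(0)-\ell_j(w)$ and $0\in K$, the second inequality gives $W\le3\lambda\Delta+12\theta W$. Hence $W\le5\lambda\Delta$. The first inequality now says that $\ell\ge-\lambda\Delta/2$ on $K$. But at a point of $K$ with $h\le-\Delta$ we have $\ell\le-\lambda\Delta/2-1$, a contradiction.
\end{proof}

From now on we scale $f$ so that $L=1$. The algorithm works in rounds. A round starts from a point $x_0\in S$, takes $o=(x_0,f(x_0))$, and considers the convex set
\begin{equation}\label{eq:K}
K=\{(x,t)\in S\times\mathbb{R}\mid f(x)\le t\le f(x_0)+\Delta,\ \ d((x,t),o)\le r\},
\end{equation}
regarded as a subset of $V$.

\begin{lemma}\label{lem:separate}
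The set \eqref{eq:K} is an $(r,\omega)$-body. Given $u\in V$, with at most one oracle call we can either confirm that $u\in K$ or find a linear functional $g\ne0$ such that
\begin{equation}\label{eq:cut}
g(\Lambda(u,w))\le g(u)\qquad\text{for all }w\in K .
\end{equation}
\end{lemma}

\begin{proof}
Clearly $0\in K\subset D(r)$. Choose $x_1$ within distance $\Delta/8$ of $x_0$ so that $S$ contains the ball of radius $\Delta/8$ about $x_1$. As $f$ is $1$-Lipschitz, $K$ contains the Riemannian ball of radius $\Delta/8$ about $(x_1,f(x_0)+\Delta/2)$. The curvature bound makes $\exp_o$ a $2$-Lipschitz map on $D(1)$. So $K$ contains a Euclidean ball of radius $\Delta/16\ge\omega r$, and hence $B\supset D(\omega r)$.

We test the constraints defining $K$, calling the oracle only after checking that $x\in S$. If $u\notin K$, a subgradient of a violated convex constraint gives a functional $g_0$ with $g_0(\Log(u,w))<0$ for all $w\in K$. Take $g=g_0\circ D_2\Log(u,0)$.
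\end{proof}

We can now state the key step.

\begin{proposition}\label{prop:round}
Suppose the set \eqref{eq:K} is $\kappa$-regular, and put $c=\theta/(6\kappa^2\sqrt{m+1})$. There is a procedure which makes
\[
O\big(m\log(m/\omega)\log(\kappa/\omega)+\kappa^2\sqrt m\big)
\]
oracle calls and either reports failure or returns $x\in S$ with $f(x)\le f(x_0)-c\Delta/16$. It does not report failure if $\min_Kh\le-\Delta$.
\end{proposition}

Here is the idea. We search for a descent direction $p$ by Euclidean cutting planes. If we test the point $ap$ for a small number $a$, a resulting cut has linearization error of order $a$. Condition (i) of Lemma \ref{lem:helly} allows $a\approx1/m$. Used alone, this would need about $m$ rounds of $m$ cuts each, which is quadratic again.

We therefore use this test only to certify that $\|p\|\lesssim m$. A second point $u$ drifts toward $cp$ for a total time of $1$, and produces a cut whenever it is about to leave $K$. Its path has length at most about $cm$. The errors of its cuts then lie along a path of length at most about $c^2m$, so condition (ii) allows $c\approx m^{-1/2}$. The algorithm never computes the norm $\|\cdot\|$.

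Both kinds of query have Euclidean precedents. Cutting where a segment leaves the feasible set goes back to Veinott \cite{Ve}. Querying a running average of the proposals appears in \cite{NS} and \cite{Cu}.

\begin{proof}
Let $N_0=O(m\log(m/\omega))$ be the bound of Theorem \ref{thm:classic} for $P$ and $\rho$. Set
\[
a=\frac{\theta}{\kappa(m+1)},\qquad\sigma=2\sqrt{m+1},\qquad N=\lceil\max(N_0,4\kappa^2\sigma)\rceil,\qquad\tau=\frac1N .
\]
Note that $c/a+2\le\sigma$ and $3\kappa^2c\,\sigma=\theta$. We keep a point $u\in K$, initially $0$, and run the rule of Theorem \ref{thm:classic}. Each proposal $p$ is answered as follows.

\begin{enumerate}
\item Test whether $ap\in K$. If not, use bisection to find $u'=\beta p\notin K$ with $0<\beta\le a$ that lies within Euclidean distance $\omega r/\kappa$ of $K$. Answer with the functional of Lemma \ref{lem:separate} at $u'$, and put this cut in the first list.

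\item If $ap\in K$, compute a point $u'$ with $\|u'-u\|\le\kappa\tau\sigma$ such that
\begin{equation}\label{eq:step}
\Lambda(u',u)=u'-\tau(cp-u')+v,\qquad |v|\le\tau c\rho .
\end{equation}
If $u'\in K$, replace $u$ by $u'$, count one move, and repeat this step. Otherwise leave $u$ unchanged, answer with the functional of Lemma \ref{lem:separate} at $u'$, and put this cut in the second list.
\end{enumerate}

As soon as $N$ moves have been made in total, we return the $M$-component of $u$. If the rule stops first, we report failure. A bisection takes $O(\log(\kappa/\omega))$ calls because $|ap|\le r$, and step 2 is executed at most $N+N_0$ times. This gives the stated number of calls.

\vspace*{.3cm}
\emph{Step 2 can be carried out.} Since $ap\in K$, we have $\|cp\|\le c/a$. On the ball $\|z-u\|\le1/\kappa$ we have $\|z\|\le2$, and so $\|cp-z\|\le\sigma$. On this ball consider
\[
F(z)=u-Z\big(z,-\tau(cp-z)\big).
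\]
By \eqref{eq:regZ}, $\|F(z)-u\|\le\kappa\tau\sigma\le1/(4\kappa)$ and $\|DF\|\le\kappa\tau\sigma+\kappa\tau\le\frac12$. The iterates of $F$ starting from $u$ therefore stay within $\kappa\tau\sigma$ of $u$ and converge to a fixed point. By the definition of $Z$, the fixed point satisfies \eqref{eq:step} with $v=0$. We take $u'$ to be the first iterate that satisfies \eqref{eq:step}.

\vspace*{.3cm}
\emph{A returned point has the claimed value.} Apply $h$ to \eqref{eq:step}. Using \eqref{eq:normal}, $h(p)\le-\Delta/4$ and $\rho\le\Delta/8$, we get
\[
(1+\tau)\,h(u')\le h(u)-\tau c\Delta/8 .
\]
After $N$ moves, $h(u)\le-\frac{c\Delta}8\big(1-(1+\tau)^{-N}\big)\le-c\Delta/16$. Since $u\in K$, its $M$-component $x$ lies in $S$ and has $f(x)\le f(x_0)-c\Delta/16$.

\vspace*{.3cm}
\emph{Failure is impossible if $\min_Kh\le-\Delta$.} We verify the hypotheses of Lemma \ref{lem:helly} with $b_j=g_j(p_j)$. Fix $w\in K$.

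Consider a cut $g$ of the first list, made at $u'=\beta p$. Applying \eqref{eq:cut} to the point $0$ shows that $g(p)\ge0$. Applying it to $aw\in K$ gives $g(\Lambda(u',aw))\le\beta g(p)\le a\,g(p)$. Hence
\[
g(w+e)\le g(p),\qquad\text{where }e=\Lambda(u',aw)/a-w .
\]
The point $u'$ is within $\|\cdot\|$-distance $1/\kappa$ of $K$. So \eqref{eq:regL} gives $\|e\|\le\kappa a=\theta/(m+1)$, which is condition (i).

Now consider a cut $g$ of the second list, made at $u'$. Applying \eqref{eq:cut} to the current point $u\in K$ and using \eqref{eq:step} gives $g(u')\le c\,g(p)+c\rho|g|$. Applying it to $cw\in K$ then gives
\[
g(w+E(u'))\le g(p)+\rho|g|,\qquad\text{where }E(z)=\Lambda(z,cw)/c-w .
\]
By \eqref{eq:normal} and \eqref{eq:regL}, $E(0)=0$, and $\|DE\|\le\kappa c$ within distance $1/\kappa$ of $K$. Take the polygonal path that follows the moves of $u$ from $0$ and makes a detour to each rejected $u'$ and back. It stays within $1/\kappa$ of $K$, and its length is at most $(N+2N_0)\kappa\tau\sigma\le3\kappa\sigma$. Its image under $E$ starts at $0$, visits all the error vectors of the second list in order, and has length at most $3\kappa^2c\,\sigma=\theta$. This proves condition (ii).

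By Lemma \ref{lem:helly}, a ball of radius $\rho$ in $P$ survives all the cuts. So the rule of Theorem \ref{thm:classic} cannot have stopped.
\end{proof}

It remains to repeat the rounds. The passage from small balls to a large one is standard, and is used in the same way in \cite{CMB}.

\begin{proof}[Proof of Theorems \ref{thm:symmetric} and \ref{thm:bounded}]
Put $\omega=\epsilon/128$. For Theorem \ref{thm:symmetric}, take $r=r_0$ and $\kappa$ from Proposition \ref{prop:symmetric}. For Theorem \ref{thm:bounded}, let $q=\lceil\max(3,2/\alpha)\rceil$ and take $r=r_0\,\omega^{1/q}$ and $\kappa$ from Proposition \ref{prop:bounded}. In either case every $(r,\omega)$-body is $\kappa$-regular.

We keep a point $x_0\in S$ and a number $\Gamma\ge f(x_0)-\min_Sf$, starting with $\Gamma=2R$. While $\Gamma>\epsilon R$, we run a round with $\Delta=r\Gamma/(8R)$, which satisfies $16\,\omega r\le\Delta\le r/4$. If the round returns a point, that point becomes $x_0$. If it reports failure, we halve $\Gamma$.

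To justify the halving, suppose $f(x_0)-\min_Sf\ge\Gamma/2$. Let $y$ lie a fraction $r/(4R)$ of the way along the geodesic from $x_0$ to a minimizer. Then $d(x_0,y)\le r/2$, and $f(y)\le f(x_0)-\Delta$ by convexity. So $(y,f(x_0)-\Delta)\in K$, and the round does not fail. Thus the final point is an $\epsilon$-minimizer.

The number $\Gamma$ takes $O(\log(2/\epsilon))$ values. For each of them there are at most $16\Gamma/(c\Delta)=128R/(rc)$ successful rounds and one failure. By Proposition \ref{prop:round}, the total number of calls is
\[
O\left(\frac{R}{r}\,\kappa^2\sqrt m\,\log\frac2\epsilon\cdot\Big(m\log\frac m\omega\,\log\frac\kappa\omega+\kappa^2\sqrt m\Big)\right).
\]
Substituting the two choices of $r$ and $\kappa$ gives the two bounds.

Apart from Theorem \ref{thm:classic}, the only substantial work is the iteration of $F$. After $i$ iterations the Euclidean distance to the fixed point is at most $2^{-i}r$. For small $r_0$, the Euclidean derivative of $\Lambda$ on $D(2r)\times D(2r)$ is bounded independently of $n$. This was noted in the proof of Proposition \ref{prop:bounded}, and for symmetric spaces it follows from \eqref{eq:lambda} and the remark after Lemma \ref{lem:magnus}. So \eqref{eq:step} holds after $O(\log(r/(\tau c\rho)))$ iterations, and the work per call is polynomial in $n$ and $\log\epsilon^{-1}$.
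\end{proof}

\appendix
\section{Symmetric Space Overview}\label{app:symmetric}

The structure theory used here can be found in \cite{H}. If $M$ is symmetric, then so is $M\times\mathbb{R}$. The Lie algebra of its isometry group splits as $\mathfrak g=\mathfrak k+V$, where $\mathfrak k$ is the Lie algebra of the stabilizer of $o$. We have $[V,V]\subset\mathfrak k$ and $[\mathfrak k,V]\subset V$, and $\mathfrak k$ acts faithfully on $V$. The curvature tensor is $(a,b,c)\mapsto-[[a,b],c]$. By polarization, the bound on sectional curvature gives $|[a,[b,c]]|\le C|a||b||c|$ with $C$ absolute.

\vspace*{.3cm}
For $u\in V$, the isometry $e^u$ moves $o$ to the point with coordinate $u$, and its differential at $o$ is parallel transport. Let $u\oplus\xi$ be the coordinate of the point $e^ue^\xi\cdot o$. Then $e^{2(u\oplus\xi)}=e^ue^{2\xi}e^u$, the map $w\mapsto(-u)\oplus w$ is inverse to $\xi\mapsto u\oplus\xi$, and
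\begin{equation}\label{eq:geodesic}
\gamma_t(u,w)=u\oplus t\big((-u)\oplus w\big).
\end{equation}

Write $A_u=\ad u$. The operator $A_u^2$ preserves $V$ and is positive semidefinite there, so even functions of $A_u$ act on $V$. We put
\[
H_u=A_u\coth A_u,\qquad L_u=A_u/\sinh A_u .
\]
In a parallel frame along $t\mapsto tu$, the Jacobi equation is $J''=A_u^2J$. Solving it shows that $H_u$ is the Hessian at $o$ of half the squared distance to $u$, so that
\begin{equation}\label{eq:jacobi}
D_1\Log(0,u)=-H_u .
\end{equation}
It also shows that $L_u$ is the derivative of $w\mapsto(-u)\oplus w$ at $0$. Note that $L_uu=u$. Since $(-u)\oplus w$ is $\Log(u,w)$ written in the parallel frame,
\begin{equation}\label{eq:lambda}
\Lambda(u,w)=u+L_u^{-1}\big((-u)\oplus w\big).
\end{equation}

We need a version of the Magnus expansion \cite{M} that works in any norm. Let $\|\cdot\|$ be a norm on $V$ with $\|[a,[b,c]]\|\le\nu^2\|a\|\|b\|\|c\|$, where $\nu\ge1$. Extend it to the complexification by taking the complex absolutely convex hull of the real unit ball. This changes neither the norms of real vectors nor those of real multilinear maps. On the complexification of $\mathfrak k+V$ put
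\[
\|k+a\|_{\mathfrak g}=2\|k\|_{\mathrm{op}}+2\nu\|a\|,
\]
where $\|k\|_{\mathrm{op}}$ is the norm of the action of $k$ on the complexification of $V$. Expanding the bracket shows that $\|[X,X']\|_{\mathfrak g}\le\|X\|_{\mathfrak g}\|X'\|_{\mathfrak g}$.

\begin{lemma}\label{lem:magnus}
Let $\eta$ be a piecewise continuous curve in the complexification of $\mathfrak g$ with $T=\int\|\eta\|_{\mathfrak g}\le\frac12$. The equation
\[
\Omega'=\frac{\ad\Omega}{e^{\ad\Omega}-1}\,\eta,
\]
started at $0$, has a solution on the whole interval, and its final value satisfies $\|\Omega-\int\eta\|_{\mathfrak g}\le T^2$. If $\eta$ depends holomorphically on parameters, so does $\Omega$. If $\eta$ is real, then $Y=e^\Omega$ solves $Y'=\eta Y$.
\end{lemma}

\begin{proof}
The nonconstant Taylor coefficients of $x/(e^x-1)$ have absolute values summing to less than $1$. So $\|\Omega'-\eta\|_{\mathfrak g}\le\|\Omega\|_{\mathfrak g}\|\eta\|_{\mathfrak g}$ as long as $\|\Omega\|_{\mathfrak g}\le1$. Gronwall's inequality gives $\|\Omega\|_{\mathfrak g}\le e^T-1<1$, and then $\|\Omega-\int\eta\|_{\mathfrak g}\le e^T-1-T\le T^2$. Holomorphic dependence is a general property of differential equations. The last claim is the formula for the differential of the exponential map of a Lie group.
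\end{proof}

We apply the lemma to curves $\eta$ that depend linearly on a parameter in a ball, and for which $Y$ ends at $e^{2w}$, where $w\in V$ is real analytic in the parameter and vanishes at $0$. Then $\Omega=2w$ for small real parameters, because the group exponential is injective near $0$. By analyticity this holds on the whole real ball. So the $V$-component of $\Omega/2$ is a holomorphic extension of $w$. In particular, take the Euclidean norm and let $\eta$ equal $u$, $2\xi$ and $u$ on three consecutive unit intervals. This extends $u\oplus\xi$ holomorphically to a ball of absolute radius, on which $|u\oplus\xi|\le C(|u|+|\xi|)$.

\end{document}
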